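# Separating communities from latent geometry by prime factorization of graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the block latent-space model, the graphon is the tensor product of a block matrix and a geometric kernel. We ask when a graphon determines such factors. We prove that every integrable graphon that is connected, non-bipartite and has no proportional rows is a finite or countable tensor product of primes. Each non-Gaussian prime is unique as a σ-algebra on the latent space, and so is the product of the Gaussian ones. If the graphon is bounded and its degrees are bounded below, there is exactly one prime factorization. No continuity, strict positivity or rank condition is needed.

We apply this to connected, non-bipartite block latent-space models whose block matrix has no proportional rows. The planted partition is the finest community structure of the model if and only if the geometric kernel has no block factor of its own. If the kernel is fixed and has no block factor with at most $k$ classes, then $k$ communities can be recovered almost exactly at any diverging average degree. The algorithm is enumerative, runs in polynomial time, and knows only $k$.

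## 1. Introduction

Several attributes of two people affect whether they are linked in a social network. A shared political camp may double the chance of a friendship, while living in different towns may divide it by ten. When attributes are independent and their effects multiply, the graphon of the network is a tensor product with one factor for each attribute [20]. Community detection then asks for one of these factors, given only the graph.

Avrachenkov, Sibemberg and Van Werde [3] studied this problem in the *block latent-space model*, whose graphon is $K\otimes\mathbf P$ for a geometric kernel $K$ and a block matrix $\mathbf P$. They observed that the problem is not automatically well posed, since the labels can be absorbed into the positions. Their remedy is topological. The positions are assumed to fill a compact connected set on which $K$ is $L^2$-continuous, and the communities then appear as the connected components of a spectral embedding.

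This remedy is unavailable if people live in separate towns, if proximity is hierarchical, or if the kernel jumps at borders. It also leaves a basic question open. Can the same graphon be split into independent attributes in two incompatible ways? If so, the communities would depend on how the model is written down.

Our goal is to answer this question for arbitrary measurable geometry. We assume that the graphon is connected, non-bipartite and has no proportional rows; none of these conditions can be dropped. Theorem 3.1 shows that it is a tensor product of primes, and that **only Gaussian factors can be ambiguous**. Every other prime factor is a canonical function of the latent position, up to recoding. This applies to continuous attributes as well as discrete ones, and to kernels with zeros such as those of hard geometric graphs.

Theorem 3.3 draws the consequence for clustering. Any two ways of writing a connected non-bipartite graphon as $K\otimes\mathbf P$, where $\mathbf P$ has no proportional rows, have a common refinement. The topological assumptions of [3] can thus be replaced by a necessary and sufficient condition: $K$ has no block factor of its own.

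Theorem 4.1 shows that the communities can also be found from a single graph. It holds for a fixed measurable kernel at any diverging average degree, and it needs no information about the location of an informative eigenvalue. The algorithm runs in polynomial time, but it enumerates over a slowly growing grid. We do not propose it for practical use, and we prove no rate of convergence.

The main step in the proof constructs a vector space of functions on which *every* factorization acts as a linear projection. Logarithms of rows would provide such a space if the graphon had no zeros. We remove the zeros by taking fractional powers of an associated operator. These respect tensor products, and by analyticity their kernels are almost everywhere nonzero for almost every exponent. A cumulant identity then shows that the commutator of two such projections has Gaussian range.

### Additional literature

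The closest earlier result is due to McKenzie [23]. It implies that finite connected non-bipartite graphs factor uniquely under the direct product; see also [15]. His argument is combinatorial and involves neither edge weights nor a measure, and the Gaussian exception does not arise there. Evans and Molchanov [9] proved unique factorization of metric measure spaces under sums of metrics. The form of Theorem 3.1 parallels the de Rham decomposition [8, 10], with Gaussian factors in place of Euclidean ones. Uniqueness of the base of a finite Kronecker power is considered in [6], and factorization of perturbed products with a triangle in [5].

For *linear* decompositions of a random vector into independent parts, the Gaussian exception is the Darmois–Skitovich phenomenon [12]. It underlies independent component and subspace analysis [7, 13]. Nonlinear versions that use temporal dependence are known for smooth mixtures of real-valued sources under regularity conditions [18, 24].

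We borrow three ideas. The use of log-density ratios to linearize a problem appears in [17]. Moving two operators among three slots of a multilinear form is Harrison's argument [16]. The shape of Proposition 3.2 follows Halmos's theorem on two subspaces [14].

Spectral clustering with hidden positions on a torus was analyzed in [1, 2], before the extension to inhomogeneous geometry in [3].

### Outline

Section 2 contains the definitions. The factorization results are stated in Section 3 and the algorithm in Section 4. They are proved in Sections 5 and 6.

## 2. Model definition and assumptions

All probability spaces are standard, and functions and σ-algebras are taken modulo null sets. We write $\mathcal F(H)$ for the σ-algebra generated by a family $H$ of functions.

In the *block latent-space model* with $k\ge2$ clusters, the nodes $v\le n$ receive independent positions $Z_v$ from a fixed probability space. Independently, they receive independent labels $\sigma_v\in[k]$ with probabilities $q_1,\dots,q_k>0$. Given these, edges are independent and
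$$
\mathbb P_{Z,\sigma}\bigl((v,w)\in E\bigr)=\rho_nK(Z_v,Z_w)\mathbf P(\sigma_v,\sigma_w). \tag{2.1}
$$
The measurable kernel $K$ and the matrix $\mathbf P$ are symmetric, take values in $[0,1]$, and do not depend on $n$.

A *graphon* on $(\Omega,\mathcal F,\mu)$ will mean a symmetric measurable function $W:\Omega^2\to[0,\infty)$ with integral one. It need not be bounded. After rescaling, the product $K\otimes\mathbf P$ in (2.1) is a graphon on the space of pairs $x_v=(Z_v,\sigma_v)$.

The *degree* of a point is $d(x)=\int W(x,y)\,d\mu(y)$. Its *profile* is the probability density $W(x,\cdot)/d(x)\in L^1(\mu)$. Throughout, $(X_1,X_2)$ has density $W$ with respect to $\mu\otimes\mu$, and $X_3$ is independent with law $\mu$. These represent the ends of a random edge and a random node.

**Definition 2.1.** A *factorization* of $W$ is a finite or countable family of σ-algebras $\mathcal A_i\subseteq\mathcal F$ that generates $\mathcal F$, such that the σ-algebras $\mathcal A_i^{\otimes3}$ are independent under the law of $(X_1,X_2,X_3)$. Its members are called *factors*.

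A factor $\mathcal A$ carries the graphon $W_{\mathcal A}=\mathbb E_{\mu\otimes\mu}[W\mid\mathcal A\otimes\mathcal A]$. It is *prime* if it is nontrivial and this graphon has no factorization into two nontrivial factors.

Thus a pair $(\mathcal A,\mathcal B)$ is a factorization exactly when $\Omega$ is the product of the two corresponding probability spaces and $W=W_{\mathcal A}W_{\mathcal B}$. Members of a factorization can be grouped together or factorized further.

**Definition 2.2.** A vector space $H$ of functions on $\Omega$ is *Gaussian* if the variables $w(X_i)$ with $w\in H$ and $i\le3$ are jointly Gaussian. A factor is *Gaussian* if it is generated by such a space.

**Example 2.3.** Let $\mu$ be the standard normal law on $\mathbb R^2$ and let $W(x,y)\propto\exp(-\|x-y\|^2)$. The coordinates in any orthonormal basis give a factorization into two Gaussian factors.

**Definition 2.4.** A *block representation* $W=K\otimes\mathbf P$ consists of independent variables $Z$ and $\sigma$, defined jointly with a point $x\sim\mu$, such that two independent copies satisfy
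$$W(x,x')=K(Z,Z')\mathbf P(\sigma,\sigma')\quad\text{almost surely}.$$
Here $K$ and $\mathbf P$ are symmetric and nonnegative, $\sigma$ takes finitely many values, each with positive probability, and no two rows of $\mathbf P$ are proportional. We call $\sigma$ a *community labeling* of $W$, and a *block factor* if it has at least two classes.

We show in Section 5.5 that, under the first assumption below, a community labeling is always a function of $x$.

### 2.1. Assumptions

**Assumption 2.5.** The graphon is *connected*: $\int_{E\times E^c}W>0$ whenever $0<\mu(E)<1$. It is also *non-bipartite*: there is no set $E$ such that $W$ vanishes on both $E\times E$ and $E^c\times E^c$.

This implies $d>0$ almost everywhere. It holds for $K\otimes\mathbf P$ if it holds for $K$ and the entries of $\mathbf P$ are positive.

**Assumption 2.6.** The graphon has *no proportional rows*, meaning that the profile map $x\mapsto W(x,\cdot)/d(x)$ generates $\mathcal F$.

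Assumption 2.6 can always be arranged by a degree normalization. Let $\mathcal F_W$ be the σ-algebra generated by the profile map, and put
$$
M(x,y)=\frac{W(x,y)}{d(x)d(y)},\qquad \bar\mu(dx)=d(x)\mu(dx). \tag{2.2}
$$
If $W$ satisfies Assumption 2.5, then $M$ is a graphon of constant degree on $(\Omega,\mathcal F_W,\bar\mu)$ that satisfies both assumptions.

**Non-example 2.7.** Classical examples show that each condition is needed; compare [15].

- The hexagon is the product of an edge and a triangle. It is also the product of an edge and a three-vertex path with a loop at each end.
- For a disconnected example, use $(1+t)(1+t^2+t^4)=(1+t^3)(1+t+t^2)$. Read $t$ as a triangle and sums as equally weighted disjoint unions.
- For proportional rows, take $W(x,y)\propto2^{x+y}$ with the uniform law on $\{0,\dots,5\}=\{0,1\}+\{0,2,4\}=\{0,3\}+\{0,1,2\}$.

## 3. Factorization properties

**Theorem 3.1.** *Let $W$ satisfy Assumptions 2.5 and 2.6.*

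**(a) Existence.** *There is a finite or countable factorization of $W$ into primes.*

**(b) Uniqueness outside the Gaussian part.** *Every non-Gaussian prime factor of $W$ is a member of every prime factorization. The σ-algebra generated by the Gaussian members is the same for all prime factorizations.*

**(c) Bounded graphons.** *If $W(x,y)/(d(x)d(y))$ is bounded, then there is exactly one prime factorization. This applies if $W$ is bounded and $d$ is bounded away from zero.*

**(d) Constant degree.** *If $d$ is constant, then each Gaussian prime is generated by one standard normal function $w$. It is determined up to isomorphism by its correlation $\mathbb E[w(X_1)w(X_2)]$. Any two prime factorizations agree up to order and isomorphism of their members. There is exactly one if and only if the Gaussian members have distinct correlations.*

Parts (b) and (c) concern the σ-algebras themselves. This is what clustering requires, since the isomorphism type of a factor does not say which nodes belong together.

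Uniqueness comes from the following description of an arbitrary pair of factorizations.

**Proposition 3.2.** *Let $W$ satisfy Assumptions 2.5 and 2.6, and let $(\mathcal A_1,\mathcal A_2)$ and $(\mathcal C_1,\mathcal C_2)$ be factorizations. Then there are a closed Gaussian space $N\subseteq L^2(\mu)$ of centered functions, orthogonal decompositions $N=N_1\oplus N_2=N^1\oplus N^2$, and a factorization $(\mathcal F(N),\mathcal E_{11},\mathcal E_{12},\mathcal E_{21},\mathcal E_{22})$ such that*
$$
\mathcal A_i=\mathcal F(N_i)\vee\mathcal E_{i1}\vee\mathcal E_{i2},\qquad
\mathcal C_j=\mathcal F(N^j)\vee\mathcal E_{1j}\vee\mathcal E_{2j}.
$$
*If $N\ne0$, then the orthogonal projections of $N$ onto $N_1$ and $N^1$ do not commute. In particular, all four subspaces are then nonzero.*

A finite factor cannot contain a nonconstant Gaussian variable, so the exception disappears for communities. The next result does not need Assumption 2.6. The geometry may therefore include degree corrections.

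**Theorem 3.3.** *Let $W$ satisfy Assumption 2.5 and have a block representation $K\otimes\mathbf P$ whose labeling $\sigma$ has $k$ classes.*

**(a) Common refinement.** *Let $K'\otimes\mathbf P'$ be another block representation, with labeling $\sigma'$. Then there is a decomposition $W=K_0\otimes\mathbf P_0\otimes\mathbf P_1\otimes\mathbf P_2$ with independent labels $s_0,s_1,s_2$, possibly constant, such that $\sigma=(s_0,s_1)$ and $\sigma'=(s_0,s_2)$ up to renaming. No $\mathbf P_i$ has proportional rows, and up to positive constants*
$$
\mathbf P=\mathbf P_0\otimes\mathbf P_1,\quad \mathbf P'=\mathbf P_0\otimes\mathbf P_2,\quad K=K_0\otimes\mathbf P_2,\quad K'=K_0\otimes\mathbf P_1 .
$$
*Moreover, $W$ has at most countably many community labelings.*

**(b) Identifiability.** *Every community labeling of $W$ is a function of $\sigma$ if and only if $K$ has no block factor.*

**(c) Known number of clusters.** *If $K$ has no block factor with at most $k$ classes, then $\sigma$ is the only community labeling with $k$ classes, up to renaming.*

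**Example 3.4.** Suppose that $K$ satisfies the assumptions of [3]. It is shown there that an even power of its integral operator has a strictly positive kernel. Hence $K$ is connected and non-bipartite.

It also has no block factor. Indeed, the mass that the profile of $z$ gives to a class of a community labeling is continuous in $z$ and takes finitely many values on a dense set. It is constant because the latent space is connected, so all rows of the block matrix are proportional. Thus Theorem 3.3 covers the two-cluster model of [3] whenever its parameters $a\neq b$ are positive.

**Example 3.5.** Let the positions range over $p$ towns, where $p>k$ is prime. Let $K$ be any positive symmetric matrix without proportional rows. The number of classes in a block factor of $K$ must divide $p$, so the condition of Theorem 3.3(c) holds. Here the latent space of $W$ consists of $kp$ isolated points, and its connected components do not identify the communities.

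## 4. Spectral clustering algorithm

The algorithm compresses the graph by a spectral embedding and then searches for approximate block representations. We need three definitions.

For a block matrix $\mathbf P$ with class proportions $q$, let $\pi_s$ be the probability vector proportional to $(\mathbf P(s,t)q_t)_{t\le k}$. Put
$$
\Delta(\mathbf P,q)=\min\Bigl\{\min_sq_s,\ \min_{s\neq t}\|\pi_s-\pi_t\|_1\Bigr\},
$$
with $\Delta=0$ if some $\pi_s$ is undefined. For a community labeling $\tau$, the vector $\pi_s$ is the law of $\tau(X_2)$ given $\tau(X_1)=s$. We may therefore write $\Delta(\tau)$, and this number is positive.

For two labelings of $[n]$, let $\operatorname{dist}$ be the fraction of nodes on which they differ, minimized over renamings of the classes.

A *fit at level $m$* consists of maps $\xi:[n]\to[2^{m^2}]$ and $\hat\tau:[n]\to[k]$ and of symmetric matrices $\hat K$ and $\hat{\mathbf P}$. The entries of these matrices are multiples of $1/m$ in $[0,m]$ and $[0,1]$, respectively. Let $\hat q$ be the class proportions of $\hat\tau$. The *score* of the fit is
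$$\min\{\Delta(\hat{\mathbf P},\hat q),\ 1/\max\hat K\}.$$
Its *discrepancy* from an $n\times n$ matrix $\mathbf B$ is the sum of two terms:

- the cut norm of $\bigl(\mathbf B_{vw}-\hat K(\xi_v,\xi_w)\hat{\mathbf P}(\hat\tau_v,\hat\tau_w)\bigr)_{v,w}$, where $\|\mathbf H\|_\square=n^{-2}\max_{I,J}\bigl|\sum_{I\times J}\mathbf H_{vw}\bigr|$;
- the total variation distance between the empirical law of $(\xi_v,\hat\tau_v)$ and the product of its marginals.

**Algorithm 1 (Spectral factor clustering).** The input is the adjacency matrix $\mathbf A$ and the number $k$.

1. Let $\bar d$ be the average degree and $m=\max\{1,\log^*\bar d\}$, where $\log^*$ is the iterated logarithm. Obtain $\mathbf A'$ by deleting all edges at nodes of degree above $m\bar d$.
2. Compute the $m^2$ eigenpairs $(\hat\lambda_i,f_i)$ of $\mathbf A'/\bar d$ with largest $|\hat\lambda_i|$, normalized by $\|f_i\|^2=n$. Round each entry toward zero into $m^{-3}\mathbb Z\cap[-m^3,m^3]$ to get $\tilde f_i$. Put $\mathbf B=\sum_i\hat\lambda_i\tilde f_i\tilde f_i^{\mathsf T}$.
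3. Group nodes with the same rounded embedding into *cells*. Divide each cell into $mk2^{m^2}$ *pieces* whose sizes differ by at most one.
4. Enumerate the fits whose maps are constant on pieces. Keep those with discrepancy at most $m^{-1/2}$ from $\mathbf B$.
5. Scan the kept fits by decreasing score. Append $\hat\tau$ to the output list unless an earlier entry is at distance less than $\frac12\min_s\hat q_s$ from it.

**Theorem 4.1.** *Consider the model (2.1). Assume that $W\propto K\otimes\mathbf P$ satisfies Assumption 2.5, that $\mathbf P$ has no proportional rows, and that $n\rho_n\to\infty$. Algorithm 1 runs in polynomial time, and the following hold asymptotically almost surely.*

**(a) Recovery of each community labeling.** *For each community labeling $\tau$ of $W$ with $k$ classes, including the planted one, there is a constant $L$ such that one of the first $L$ entries is at distance $o(1)$ from $(\tau(x_v))_{v\le n}$.*

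**(b) Almost exact recovery.** *If $K$ has no block factor with at most $k$ classes, then the first entry is at distance $o(1)$ from the planted labels.*

Some condition on $K$ is needed in (b). If $K=K_0\otimes\mathbf P$ with the same class proportions, then the model has two exchangeable labelings and nothing distinguishes the planted one.

## 5. Proof of Theorems 3.1 and 3.3

Assumptions 2.5 and 2.6 are in force until Section 5.5.

### 5.1. Preliminaries

Suppose that $\mathcal A,\mathcal B$ are independent, $\mathcal A'\subseteq\mathcal A$ and $\mathcal B'\subseteq\mathcal B$. Then
$$
\mathcal A'\vee\mathcal B'=\mathcal A\vee\mathcal B\quad\Longrightarrow\quad\mathcal A'=\mathcal A\ \text{ and }\ \mathcal B'=\mathcal B. \tag{5.1}
$$
To see this, approximate an $\mathcal A$-measurable function by sums of products $fg$ with $f\in L^2(\mathcal A')$ and $g\in L^2(\mathcal B')$, and condition on $\mathcal A$.

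Factors clearly inherit Assumption 2.5. They inherit Assumption 2.6 by (5.1), because degrees and profiles are multiplicative.

Let $S$ be the integral operator with kernel $\sqrt{W(x,y)}$. It is self-adjoint and has Hilbert–Schmidt norm one. Let $\varphi_i$ be orthonormal eigenfunctions for its nonzero eigenvalues $\pm\sqrt{\lambda_i}$, where $\lambda_1\ge\lambda_2\ge\cdots$. Then $\sum_i\lambda_i=1$, and for almost every $x$,
$$
\sqrt{W(x,\cdot)}=\sum_i\pm\sqrt{\lambda_i}\,\varphi_i(x)\varphi_i,\qquad \sum_i\lambda_i\varphi_i(x)^2=d(x). \tag{5.2}
$$
We set $\lambda_2=0$ if $S$ has rank one.

**Lemma 5.1.** *We have $\lambda_1>\lambda_2$, and $\varphi_1$ can be chosen strictly positive.*

*Proof.* We first show that the nonnegative kernel of $S^2$ cannot vanish on $E\times E^c$ when $0<\mu(E)<1$. If it did, then $\langle S1_E,S1_{E^c}\rangle=0$. With $T=\{S1_E>0\}$ this gives $1_E(X_1)=1_T(X_2)$, and by symmetry $1_T(X_1)=1_E(X_2)$. Connectedness forces $1_E+1_T$ to be constant. Hence $T=E^c$ and $W$ is bipartite, a contradiction.

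If $\varphi$ is a top eigenfunction of $S^2$, then so is $|\varphi|$ by the variational principle. Hence its positive and negative parts lie in the top eigenspace. A nonzero nonnegative eigenfunction with zero set $E$ makes the kernel vanish on $E\times E^c$, so it is strictly positive. Every top eigenfunction therefore has a strict sign, and no two can be orthogonal. ∎

For a factor $\mathcal A$, let $\lambda_i(\mathcal A)$ be the corresponding numbers for $W_{\mathcal A}$, and put $\beta(\mathcal A)=\lambda_2(\mathcal A)/\lambda_1(\mathcal A)$. If $(\mathcal A',\mathcal A'')$ is a factorization of $\mathcal A$, then the operator of $\mathcal A$ is the tensor product of their operators. Hence
$$
\lambda_1(\mathcal A)=\lambda_1(\mathcal A')\lambda_1(\mathcal A''),\qquad \beta(\mathcal A)=\max\{\beta(\mathcal A'),\beta(\mathcal A'')\}. \tag{5.3}
$$
Further, $\lambda_1\le1/(1+\beta)$. If $\beta(\mathcal A)=0$, then $W_{\mathcal A}$ has rank one and constant profile, so $\mathcal A$ is trivial.

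### 5.2. Existence of a prime factorization

**Lemma 5.2.** *Let $(\mathcal A_j,\mathcal B_j)$ be factorizations with $\mathcal A_j$ decreasing and $\mathcal B_j$ increasing. Then $\mathcal A=\bigcap_j\mathcal A_j$ and $\mathcal B=\bigvee_j\mathcal B_j$ form a factorization, and $\lambda_i(\mathcal A_j)\to\lambda_i(\mathcal A)$.*

*Proof.* The σ-algebras $\mathcal A$ and $\mathcal B$ are independent. By martingale convergence, conditioning on $\mathcal A_j\otimes\mathcal A_j$ converges in $L^1$ to conditioning on $\mathcal A\otimes\mathcal A$ for functions of the form $f(x)g(y)$. By density this holds for all integrable functions. Thus $W_{\mathcal A_j}\to W_{\mathcal A}$ in $L^1$, and likewise $W_{\mathcal B_j}\to W_{\mathcal B}$.

It follows that $W=W_{\mathcal A}W_{\mathcal B}$. The profile map is then $\mathcal A\vee\mathcal B$-measurable, so $\mathcal A\vee\mathcal B=\mathcal F$. Finally, $\|\sqrt f-\sqrt g\|_2^2\le\|f-g\|_1$ gives Hilbert–Schmidt convergence of the operators. ∎

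*Proof of Theorem 3.1(a).* Assume that $\mathcal F$ is nontrivial. We first find a prime factor $\mathcal A$ with $\beta(\mathcal A)=\beta(\mathcal F)$.

Start with $\mathcal A_0=\mathcal F$. Let $\ell_j$ be the supremum of $\lambda_1$ over the factors of $\mathcal A_j$ that have $\beta=\beta(\mathcal F)$. Choose such a factor $\mathcal A_{j+1}$ with $\lambda_1(\mathcal A_{j+1})\ge\ell_j-2^{-j}$. By Lemma 5.2, applied inside each $\mathcal A_j$, the intersection $\mathcal A$ is a factor of every $\mathcal A_j$. It has $\beta(\mathcal A)=\beta(\mathcal F)$ and $\lambda_1(\mathcal A)=\lim_j\ell_j$.

Suppose that $\mathcal A$ splits nontrivially. By (5.3), one part $\mathcal A'$ has $\beta(\mathcal A')=\beta(\mathcal F)$ and $\lambda_1(\mathcal A')>\lambda_1(\mathcal A)$. This contradicts $\lambda_1(\mathcal A')\le\ell_j$ for all $j$. So $\mathcal A$ is prime.

Now split off such primes $\mathcal P_1,\mathcal P_2,\dots$ successively. The remainders $\mathcal R_j$ satisfy $\beta(\mathcal R_j)=\beta(\mathcal P_{j+1})$. If the process does not stop, then
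$$0<\lambda_1(\mathcal F)\le\prod_j\bigl(1+\beta(\mathcal P_j)\bigr)^{-1}$$
shows that $\beta(\mathcal R_j)\to0$. By Lemma 5.2, the factor $\bigcap_j\mathcal R_j$ has $\beta=0$ and is trivial. The same lemma then shows that the $\mathcal P_j$ generate $\mathcal F$. ∎

### 5.3. Linearization

**Lemma 5.3.** *There are a set $\mathscr D$ of strictly positive probability densities on $\Omega$ and a vector space $V$, spanned by the constants and certain functions $\log(r/r')$ with $r,r'\in\mathscr D$, with the following properties.*

1. *The space $V$ generates $\mathcal F$.*
2. *Let $(\mathcal A,\mathcal B)$ be any factorization. Every $r\in\mathscr D$ is the product of an $\mathcal A$-measurable and a $\mathcal B$-measurable function. Every $v\in V$ is the sum of an $\mathcal A$-measurable and a $\mathcal B$-measurable element of $V$.*

*Proof.* **Removing the zeros.** For $\operatorname{Re}s\ge1$, define
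$$
R_s(x,y)=\sum_i\lambda_i^s\varphi_i(x)\varphi_i(y),
$$
the kernel of $(S^2)^s$. Restrict $x,y$ to the set of full measure where $d<\infty$, $\varphi_1>0$ and (5.2) holds. By Cauchy–Schwarz, the series converges uniformly in $s$ and $|R_s(x,y)|\le\sqrt{d(x)d(y)}$. It is therefore continuous in $s$, and analytic for $\operatorname{Re}s>1$.

By Lemma 5.1 and dominated convergence,
$$\lambda_1^{-s}R_s(x,y)\to\varphi_1(x)\varphi_1(y)>0\qquad\text{as }s\to+\infty.$$
So for each pair $(x,y)$ there are only countably many zeros in $s$. By Fubini's theorem, we can choose real $s_j\downarrow1$ such that $R_{s_j}\neq0$ almost everywhere.

Let $r_{j,y}$ be the probability density proportional to $|R_{s_j}(\cdot,y)|$. For $y\sim\mu$, this is a random element of the separable space $L^1(\mu)$. Let $\mathscr D_j$ be the set of strictly positive densities in the support of its law. Then $r_{j,y}\in\mathscr D_j$ for almost every $y$. Put $\mathscr D=\bigcup_j\mathscr D_j$. Let $V$ be spanned by the constants and all $\log(r/r')$ where $r$ and $r'$ lie in the same $\mathscr D_j$.

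**Property 2.** Given $(\mathcal A,\mathcal B)$, the operator $(S^2)^s$ is the tensor product of the corresponding operators of the two factors. Hence $r_{j,y}=a_yb_y$, where $a_y$ is an $\mathcal A$-measurable density that depends $\mathcal A$-measurably on $y$, and similarly for $b_y$. In particular, $a_y$ and $b_y$ are independent random elements.

Multiplication is a homeomorphism from pairs of such densities onto a closed subset of $L^1$; its inverse is given by conditional expectations. So the support of the law of $r_{j,y}$ consists of all products $ab$, with $a$ and $b$ in the supports of their respective laws. If $r=ab$ and $r'=a'b'$ lie in $\mathscr D_j$, then so does $ab'$. Therefore
$$
\log\frac r{r'}=\log\frac{ab'}{a'b'}+\log\frac{ab}{ab'}
$$
is a decomposition of the required kind.

**Property 1.** Write $\mathcal F'=\mathcal F(V)$, and fix $y_0$ with $r_{j,y_0}\in\mathscr D_j$ for all $j$. For almost every $y$, the function $|R_{s_j}(x,y)/R_{s_j}(x,y_0)|$ is $\mathcal F'$-measurable in $x$. It is then $\mathcal F'\otimes\mathcal F$-measurable, as one sees by conditioning a bounded injective transform of it in the first variable.

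Divide this function by its integral over $y$ and let $j\to\infty$. We find that $R_1(x,y)/c(x)$ is $\mathcal F'\otimes\mathcal F$-measurable, where $c(x)=\int R_1(x,y)\,d\mu(y)\in(0,\infty)$. Integration against $\varphi_i(y)$ shows that each $\varphi_i/c$ is $\mathcal F'$-measurable. By (5.2), so are $d/c^2$, the functions $\varphi_i/\sqrt d$, and the profile map. Assumption 2.6 gives $\mathcal F'=\mathcal F$. ∎

### 5.4. Uniqueness

*Proof of Proposition 3.2.* We regard $V$ modulo constants. Let $\Pi v$ be the $\mathcal A_1$-measurable summand of $v$ in Lemma 5.3, and let $\Theta v$ be its $\mathcal C_1$-measurable summand. By independence, these are well-defined linear projections. Their commutator $C=\Pi\Theta-\Theta\Pi$ satisfies
$$
\Pi C=C(1-\Pi),\qquad\Theta C=C(1-\Theta). \tag{5.4}
$$
So the range and kernel of $C$ are invariant under both projections.

A triple $u=(v_1,v_2,v_3)\in V^3$ defines the random variable $\sum_iv_i(X_i)$, up to a constant. The operators act on triples coordinatewise.

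**Step 1: creating moments.** These random variables need not be integrable, so we change the measure. Given finitely many triples, list the densities $r_1,\dots,r_L\in\mathscr D$ that occur in them. For $0<\varepsilon\le1/(6L)$, tilt the law of $(X_1,X_2,X_3)$ by a density proportional to
$$
\prod_{l\le L}\Bigl(\frac{r_l(X_1)}{d(X_1)}\cdot\frac{r_l(X_2)}{d(X_2)}\cdot r_l(X_3)\Bigr)^{\varepsilon}. \tag{5.5}
$$
Each of the $3L$ terms has mean one. By Hölder's inequality, any product of their powers with exponents in $[0,1/(3L)]$ is integrable. Consequently:

- the density (5.5) is square integrable;
- the given triples have finite moment generating functions near zero under the tilted law;
- the tilted law converges to the original one in total variation as $\varepsilon\to0$.

The functions $r_l$ and $d$ are products for both factorizations. Thus $\mathcal A_1^{\otimes3}$ and $\mathcal A_2^{\otimes3}$ remain independent after tilting, as do $\mathcal C_1^{\otimes3}$ and $\mathcal C_2^{\otimes3}$.

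**Step 2: cumulants.** Fix a tilted law, and consider the triples with a finite moment generating function near zero. They form a space invariant under $\Pi$ and $\Theta$, because this property passes from a sum of independent variables to its summands.

Let $\kappa$ denote joint cumulants of order $p\ge2$. Mixed cumulants of independent families vanish, so
$$
\kappa(\Pi u_1,u_2,\dots,u_p)=\kappa(\Pi u_1,\Pi u_2,\dots,\Pi u_p).
$$
Hence $\Pi$ can be moved from any slot to any other, and so can $\Theta$. For $p\ge3$ this gives
$$
\kappa(\Pi\Theta u_1,u_2,u_3,\dots)=\kappa(u_1,\Pi u_2,\Theta u_3,\dots)=\kappa(\Theta\Pi u_1,u_2,u_3,\dots).
$$
Together with the case $p=2$, we obtain
$$
\kappa(Cu_1,u_2,\dots,u_p)=0\quad(p\ge3),\qquad \kappa(Cu_1,u_2)=-\kappa(u_1,Cu_2). \tag{5.6}
$$

**Step 3: the range of $C$ is Gaussian.** Let $u\in V^3$. By (5.6), the variable $Cu$ is Gaussian under the associated tilted laws. Letting $\varepsilon\to0$ shows that it is Gaussian under the original law. So $CV$ is a Gaussian space.

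Let $N$ be the closure in $L^2(\mu)$ of the centered representatives of $CV$. This space is Gaussian too, since each $X_i$ has a law equivalent to $\mu$. On centered elements of $CV$, the projections $\Pi$ and $1-\Pi$ are the conditional expectations on $\mathcal A_1$ and $\mathcal A_2$. By (5.4) and continuity, they extend to complementary orthogonal projections of $N$. The same holds for $\Theta$.

All three operators therefore extend to $V^+=V+N$, and $CV^+\subseteq N$. Elements of $N$ have all exponential moments under (5.5), by Cauchy–Schwarz. So Steps 1 and 2 apply to triples from $V^+$.

**Step 4: a complement.** Let $N'$ be the kernel of $C$ on $V^+$. We claim that $V^+=N+N'$.

Given $v\in V$, choose a tilt under which $v(X_3)$ has a finite moment generating function near zero. Let $\nu$ be the tilted law of $X_3$. The space $N+\mathbb R$ is contained in $L^2(\nu)$. It is closed there, because $\nu$ is equivalent to $\mu$ and convergence in probability within a Gaussian space implies convergence in $L^2(\mu)$.

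Subtract from $v$ its orthogonal projection onto $N+\mathbb R$ in $L^2(\nu)$, and call the result $v_0$. Since $C^2v_0\in N$, equation (5.6) gives
$$
\operatorname{Var}_\nu(Cv_0)=-\operatorname{Cov}_\nu(v_0,C^2v_0)=0.
$$
Hence $v_0\in N'$, which proves the claim.

**Step 5: independence.** Take finitely many triples from $CV$ and finitely many from $N'$. Choose a tilt that covers them and preimages of the former under $C$. By (5.6), all mixed cumulants between the two families vanish. They are thus independent under the tilted laws, and hence under the original law. Since $CV$ is dense in $N$, Step 4 shows that $(\mathcal F(N),\mathcal F(N'))$ is a factorization. In particular $N\cap N'=0$, so $\Pi$ and $\Theta$ do not commute on $N$ unless $N=0$.

Put $\Pi_1=\Pi$ and $\Pi_2=1-\Pi$, and define $\Theta_1,\Theta_2$ likewise. On $N'$ the projections commute, so $N'$ is the sum of the four spaces $\Pi_i\Theta_jN'$. They generate σ-algebras $\mathcal E_{ij}\subseteq\mathcal A_i\cap\mathcal C_j$.

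These form a factorization of $\mathcal F(N')$. Indeed, the first given factorization separates $i=1$ from $i=2$, and for fixed $i$ the second separates $j=1$ from $j=2$. Finally, set $N_i=\Pi_iN$ and $N^j=\Theta_jN$. By (5.1), $\mathcal A_i=\mathcal F(\Pi_iV^+)$ and $\mathcal C_j=\mathcal F(\Theta_jV^+)$. These are the stated formulas. ∎

*Proof of Theorem 3.1(b).* Let $(\mathcal P_j)$ be a prime factorization and put $\mathcal Q_j=\bigvee_{l\ne j}\mathcal P_l$. Expansion in a product basis of $L^2(\mu)$ shows that, for every set $J$ of indices,
$$
\bigcap_{j\in J}\mathcal Q_j=\bigvee_{l\notin J}\mathcal P_l. \tag{5.7}
$$

Let $\mathcal A$ be any prime factor. Apply Proposition 3.2 with $\mathcal A_1=\mathcal A$ and $(\mathcal C_1,\mathcal C_2)=(\mathcal P_j,\mathcal Q_j)$. If $N\ne0$, primality gives $\mathcal A=\mathcal F(N_1)$ and $\mathcal P_j=\mathcal F(N^1)$, so both are Gaussian. If $N=0$, then
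$$
\mathcal A=\mathcal P_j\quad\text{or}\quad\mathcal A\subseteq\mathcal Q_j, \tag{5.8}
$$
according as $\mathcal E_{11}$ is nontrivial or trivial.

If $\mathcal A$ is not Gaussian, then (5.8) holds for all $j$. The second alternative cannot always hold, by (5.7). So $\mathcal A$ is one of the $\mathcal P_j$.

If $\mathcal A$ is Gaussian, then $\mathcal A\subseteq\mathcal Q_j$ whenever $\mathcal P_j$ is not Gaussian. By (5.7), it lies in the σ-algebra generated by the Gaussian members. Apply this in both directions to two prime factorizations to conclude. ∎

*Proof of Theorem 3.1(c).* Let a Gaussian space $H$ generate a nontrivial factor. Some $w\in H$ has $\operatorname{Cov}(w(X_1),w(X_2))\neq0$. Otherwise, symmetry and polarization would make the two ends of an edge independent on this factor, and its profile would be constant.

Under the hypothesis of (c), the law of $(w(X_1),w(X_2))$ is at most a constant times the product of its marginals. This is false for a correlated Gaussian pair. So there are no Gaussian primes, and (b) applies. ∎

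*Proof of Theorem 3.1(d).* Now each $X_i$ has law $\mu$. On a closed centered Gaussian space $H$, define a self-adjoint operator $\Gamma$ by $\langle\Gamma w,w'\rangle=\mathbb E[w(X_1)w'(X_2)]$. An orthogonal decomposition of $H$ into $\Gamma$-invariant subspaces factorizes $\mathcal F(H)$, since uncorrelated Gaussian families are independent.

By the spectral theorem, $\dim H=1$ if $\mathcal F(H)$ is prime. Its correlation $\theta$ satisfies $0<|\theta|<1$, by the two assumptions. The correlation depends only on the factor, because the Hermite polynomials diagonalize the factor's integral operator with eigenvalues $1,\theta,\theta^2,\dots$.

Return to the case $N\neq0$ in the proof of (b). The lines $N_1$ and $N^1$ are $\Gamma$-invariant, by the independence in the two factorizations. They are not orthogonal, since their projections do not commute. Hence $\mathcal A$ and $\mathcal P_j$ have the same correlation.

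By (5.7) and (5.8), the σ-algebra $\mathcal G_\theta$ generated by the members with correlation $\theta$ does not depend on the factorization. Neither does their number, which is the multiplicity of the eigenvalue $\theta$ on $L^2(\mathcal G_\theta)$. If this number never exceeds one, the factorization is unique. Otherwise, rotating two generators with equal correlation gives another one. ∎

### 5.5. Community labelings

*Proof of Theorem 3.3.* Scale $K$ and $\mathbf P$ to have mean one, and let $d_K$ and $d_{\mathbf P}$ be their degree functions. Then $d=d_Kd_{\mathbf P}$, and the normalized graphon (2.2) is the product $M=M_KM_{\mathbf P}$ of the normalized factors.

The profile of $W$ determines the profiles of $K$ and $\mathbf P$, which are its marginals. The profile of $\mathbf P$ determines $\sigma$, because no two rows are proportional. So $\sigma$ and $d_K=d/d_{\mathbf P}$ are functions of $x$, and $(\mathcal F(\sigma),\mathcal F_K)$ is a factorization of $M$.

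The prime factors of $\mathcal F(\sigma)$ are finite, and hence not Gaussian. By Theorem 3.1, they belong to one fixed countable family. This proves that there are at most countably many community labelings.

Apply Proposition 3.2 to the factorizations of $M$ given by the two representations. Since $\mathcal F(\sigma)$ is finite, we have $N=0$. We obtain variables $s_0,s_1,s_2,e$ that factorize $M$, with
$$
\sigma=(s_0,s_1),\quad\sigma'=(s_0,s_2),\quad\mathcal F_K=\mathcal F(s_2,e),\quad\mathcal F_{K'}=\mathcal F(s_1,e).
$$

It remains to split the degrees. We work under $\bar\mu$, and write $p=\log d_{\mathbf P}$ and $p'=\log d_{\mathbf P'}$. The triple $(d_K,s_2,e)$ is independent of $(s_0,s_1)$. So the conditional law of $\log d$ given $(s_0,s_1,s_2,e)$ is a law depending only on $(s_2,e)$, shifted by $p(s_0,s_1)$. The corresponding statement holds for the second representation. Comparing lower medians gives
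$$
p(s_0,s_1)+g(s_2,e)=p'(s_0,s_2)+g'(s_1,e)
$$
for some functions $g$ and $g'$. Freeze $(s_2,e)$ to see that $p=p_0(s_0)+p_1(s_1)$. Then freeze $(s_1,e)$ to see that $p'=p_0(s_0)+p_2(s_2)$.

Put $h=d\exp(-p_0-p_1-p_2)$. Its conditional law given $(s_0,s_1,s_2,e)$ depends only on $(s_2,e)$, and also only on $(s_1,e)$. It therefore depends only on $e$. Thus $(h,e),s_0,s_1,s_2$ are independent under $\bar\mu$. They are also independent under $\mu$, because the density $1/d$ is a product.

Define
$$K_0(x,y)=h(x)h(y)M_{\mathcal F(e)}(x,y),\qquad \mathbf P_i(s,t)=\exp\bigl(p_i(s)+p_i(t)\bigr)M_{\mathcal F(s_i)}(s,t).$$
These satisfy the identities in (a). No $\mathbf P_i$ has proportional rows, since factors of $M$ inherit Assumption 2.6.

If $K$ has no block factor, then $s_2$ is constant and $\sigma'$ is a function of $\sigma$. Conversely, a block factor $s$ of $K$ gives the strictly finer community labeling $(\sigma,s)$. This proves (b).

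If $\sigma'$ has $k$ classes, then $s_2$ has at most $k$. Under the hypothesis of (c), it must be constant. So $\sigma'$ is a function of $\sigma$ with the same number of classes, which proves (c). ∎

## 6. Proof of Theorem 4.1

We show that every good fit is close to a community labeling, and that every community labeling is close to a fit that the algorithm keeps. Let $\mathbf W_n$ be the matrix $(W(x_v,x_w))_{v,w\le n}$ with zero diagonal. Implicit constants may depend on $W$ and $k$.

### 6.1. Preliminaries

We use the following published facts. The first three can also be found in [22].

**(F1)** A symmetric matrix with entries in $[0,1]$ is within $O(1/m)$ in cut norm of its block average over some partition into at most $2^{m^2}$ classes [11].

**(F2)** A uniformly bounded sequence of nonnegative symmetric kernels has a subsequence whose homomorphism densities $t(F,\cdot)$ converge to those of such a kernel, for all finite simple graphs $F$. For uniformly bounded kernels, $t(F,\cdot)$ is Lipschitz in the cut norm. This remains true when each vertex of $F$ is restricted to a prescribed set.

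**(F3)** If two bounded symmetric kernels have equal homomorphism densities, then their probability spaces have a coupling under which the kernels agree almost everywhere [4].

**(F4)** Consider a graph with independent edges of probabilities $p_{vw}$, and let $D=n\max p_{vw}$. With probability at least $1-1/n$, the following holds [21]. Whenever the edges at a set of at most $10n/D$ nodes are deleted, leaving maximal degree $D'$, the resulting matrix satisfies $\|\mathbf A'-\mathbb E\mathbf A\|=O(\sqrt D+\sqrt{D'})$.

**Lemma 6.1.** *We have $m\to\infty$ in probability, and $\|\mathbf B-\mathbf W_n\|_\square=O(1/m)$ asymptotically almost surely.*

*Proof.* The average degree is a positive constant times $n\rho_n(1+O_{\mathbb P}(n^{-1/2}))$. This gives the first claim.

Condition on the latent variables. The expected number of nodes of degree above $2D$ is at most $ne^{-D/3}=o(n/D)$. So (F4) applies and gives $\|\mathbf A'/\bar d-\mathbf W_n/n\|\le1/m$ asymptotically almost surely.

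The matrix $\mathbf W_n/n$ has bounded Frobenius norm. By Weyl's inequality, the eigenvalues discarded in Step 2 are $O(1/m)$, and those retained are $O(1)$. The cut norm is at most the spectral norm divided by $n$. Finally, rounding changes each $f_i$ by at most $2m^{-3}$ in mean absolute value. This contributes $O(m^2\cdot m^{-3})$ to the cut norm. ∎

Let $\mathscr T_\delta$ be the set of community labelings with $k$ classes and $\Delta\ge\delta$, up to renaming.

**Lemma 6.2.** *Let $\tau$ and $\tau'$ be distinct community labelings with $k$ classes. Under every renaming, they differ on a set of measure at least $\min_s\mu(\tau=s)$. Moreover, $\mathscr T_\delta$ is finite for every $\delta>0$.*

*Proof.* Write $\tau=(s_0,s_1)$ and $\tau'=(s_0,s_2)$ as in Theorem 3.3. Then $s_1$ is nonconstant and independent of $\tau'$. Any guess of $s_1$ from $\tau'$ fails with probability at least $\min_t\mu(s_1=t)\ge\min_s\mu(\tau=s)$.

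The profile of $x$ gives the classes of $\tau$ the masses $\pi_{\tau(x)}$. So each $\tau\in\mathscr T_\delta$ is constant on any set whose profiles have $L^1$-diameter below $\delta$. Finitely many such sets cover all but measure $\delta/2$. By the first claim, the values of $\tau$ on these sets determine it. ∎

### 6.2. Proof of the consistency guarantee

The next lemma is a compactness argument for vertex-colored graphons. A general theory of these objects is developed in [19].

**Lemma 6.3.** *Fix $\delta>0$ and a sequence $\varepsilon_n\to0$. Almost surely, all fits with score at least $\delta$ and discrepancy at most $\varepsilon_n$ from $\mathbf W_n$ have their labeling at distance $o(1)$ from a member of $\mathscr T_\delta$, uniformly over the fits.*

*Proof.* Choose a countable algebra $\mathcal R$ that generates $\mathcal F$ and contains the classes of all community labelings. Choose uniformly bounded $\mathcal R$-step kernels converging to $W$ in $L^1$. Almost surely, the empirical frequencies of all sets in $\mathcal R$ converge. By the strong law for U-statistics, so do the empirical $L^1$-distances between $W$ and these step kernels. Fix such a realization.

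Consider any sequence of fits as in the statement. It suffices to prove the conclusion along a subsequence. We may assume that
$$
n^{-1}\#\{v:x_v\in E,\ \hat\tau_v=s\}\longrightarrow\int_Eg_s\,d\mu\qquad(E\in\mathcal R,\ s\le k), \tag{6.1}
$$
where $g_s\ge0$ and $\sum_sg_s=1$. The limits have this form because they are finitely additive and dominated by $\mu$.

We may also assume that $\hat{\mathbf P}\to\mathbf P'$ and $\hat q\to q'$. The kernels $\hat K$, weighted by the empirical law of $\xi$, are bounded by $1/\delta$. By (F2), we may assume that they converge to a kernel $K'$.

Let $F$ be a finite simple graph with a vertex coloring $c$. Consider the density of maps from $F$ to $\mathbf W_n$ that send each vertex $i$ to a node with label $\hat\tau_v=c_i$. We compute its limit first by step approximation and (6.1), and then by the discrepancy bound and (F2). This yields
$$
\int\prod_{ij\in E(F)}W(y_i,y_j)\prod_ig_{c_i}(y_i)\,d\mu(y_i)=t(F,K')\prod_{ij\in E(F)}\mathbf P'(c_i,c_j)\prod_iq'_{c_i}. \tag{6.2}
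$$

Take a constant $H$ larger than $\|W\|_\infty$ and $1/\delta$. Give $(x,s)$ the law $g_s(x)\mu(dx)$, and give $(z,t)$ the product law associated with $K'$ and $q'$. Expanding products and using (6.2) shows that the kernels
$$
W(x,x')+H(s+s')\qquad\text{and}\qquad K'(z,z')\mathbf P'(t,t')+H(t+t')
$$
have equal homomorphism densities. By (F3), they agree under some coupling. The choice of $H$ forces $s+s'=t+t'$ for independent copies. Hence $s=t$ and $W=K'\otimes\mathbf P'$.

No row of $\mathbf P'$ vanishes, since $d>0$ and $q'_s\ge\delta$. Therefore $\Delta(\mathbf P',q')\ge\delta$, and we have a block representation. By Section 5.5, its label is a function $\tau(x)$, and $\tau\in\mathscr T_\delta$. Thus $g_s=1\{\tau=s\}$. Take $E=\{\tau=s\}$ in (6.1) to conclude. ∎

By Lemma 6.1, the same conclusion holds asymptotically almost surely for all fits with score at least $\delta$ and discrepancy at most $m^{-1/2}$ from $\mathbf B$.

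**Lemma 6.4.** *Let $\tau$ be a community labeling with $k$ classes, and let $\delta=\frac12\min\{\Delta(\tau),1/\|W\|_\infty\}$. Asymptotically almost surely, Algorithm 1 keeps a fit with score at least $\delta$ whose labeling is at distance $o(1)$ from $\tau$.*

*Proof.* Take a block representation $K'\otimes\mathbf P'$ for $\tau$ with $\max\mathbf P'=1$. Then $K'\le\|W\|_\infty$. Sample its positions $Z'_v$ together with the $x_v$.

Apply (F1) to the matrix $(K'(Z'_v,Z'_w))$ to obtain a partition $\xi$. Round the block averages and the entries of $\mathbf P'$ down to multiples of $1/m$, and put $\hat\tau_v=\tau(x_v)$. For each possible value of $m$, the partition $\xi$ is independent of the labels. The total variation term therefore has expectation $O((2^{m^2}/n)^{1/2})$, and there are at most $\log^*n$ values of $m$ to consider. By Lemma 6.1, this fit has discrepancy $O(1/m)$ from $\mathbf B$. Its score is at least $2\delta-o(1)$.

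Now sort the values $(\xi_v,\hat\tau_v)$ within each cell, filling its pieces in turn. Do this by transpositions. A transposition within a cell changes neither the discrepancy nor the score, because $\mathbf B$ is constant on pairs of cells. By Lemma 6.3, every intermediate labeling is at distance $o(1)$ from $\mathscr T_\delta$. Each step moves the labeling by at most $2/n$. The members of $\mathscr T_\delta$ are separated by Lemma 6.2, so the sorted labeling is still at distance $o(1)$ from $\tau$.

After sorting, the maps are nonconstant on at most $k2^{m^2}$ pieces of each cell. Making them constant there changes $O(n/m)$ nodes. The discrepancy remains $O(1/m)$, which is below $m^{-1/2}$ for large $m$. The score remains above $\delta$. ∎

*Proof of Theorem 4.1.* The cut norms in Step 4 are attained on unions of pieces. The numbers of such unions and of fits are bounded by a tower of exponentials of fixed height in $m\le\log^*n$. They are therefore $O(n)$, and the running time is polynomial.

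For (a), take $\delta$ from Lemma 6.4 and let $L=\#\mathscr T_\delta$. The entries with score at least $\delta$ come first in the list. Each is close to a member of $\mathscr T_\delta$, and any two are at distance at least $\delta/2$. So there are at most $L$ of them.

If the fit from Lemma 6.4 is appended, we are done. Otherwise, an earlier entry is within $\frac12\min_s\mu(\tau=s)+o(1)$ of $\tau$. That entry is at distance $o(1)$ from some $\tau'\in\mathscr T_\delta$, and Lemma 6.2 forces $\tau'=\tau$.

For (b), apply Lemma 6.4 to the planted labeling. The first entry has score at least $\delta$, so it is at distance $o(1)$ from a community labeling with $k$ classes. By Theorem 3.3(c), this is the planted one. ∎

## 7. Conclusion

A connected, non-bipartite graphon without proportional rows determines its independent multiplicative attributes, apart from how its Gaussian part is split. Communities are therefore distinguished from latent geometry by the product structure, with no topological assumption.

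Our results concern a fixed kernel and labels that are independent of the positions. We do not treat kernels that change with $n$ or labels that are correlated with the geometry. A quantitative version of Proposition 3.2 would be a natural route to rates of convergence and to a practical algorithm.
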